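\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
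\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bxb}{\bar{\mathbf{x}}}
\newcommand{\sbar}{\bar\sigma}
\newcommand{\zt}{\tilde z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{A Direct Proof of State Evolution for Approximate Message Passing with Discontinuous Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ranasinghe, Takahashi and Abreu that approximate message passing (AMP) with discontinuous denoisers obeys state evolution (SE) once its Onsager coefficient accounts for the jumps.
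The original proof takes the Bayati--Montanari theorem for Lipschitz denoisers as given, and adds a smoothing and perturbation analysis.
Ours needs neither part.
In orthonormal coordinates adapted to the iterates, each half of an AMP iteration is a Gaussian term plus a remainder described by a vector of fixed dimension.
Both remainders vanish by the law of large numbers and the continuous mapping theorem, for which continuity almost everywhere is enough.
The same coordinates give an asymptotically exact formula for the distance between AMP and its ramped version.
Every assertion of the theorem is recovered, almost surely, for both the offline and the online coefficient, and for any prior with finite second moment.
\end{abstract}

\section{Introduction}
Approximate message passing (AMP) \cite{dmm} estimates a signal from random linear measurements by repeated scalar denoising.
Its appeal is that, with a suitable Onsager correction, the denoiser sees the signal in Gaussian noise, at a level predicted by a scalar recursion called state evolution (SE).
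Bayati and Montanari \cite{bm} proved this for Lipschitz denoisers, and pointed out that their result leaves out the sign function.

For hard decisions, the appropriate correction was long known heuristically; see \cite{to} and the history given in \cite{rta}.
Ranasinghe, Takahashi and Abreu \cite[Thm.~1]{rta} recently proved SE for denoisers with finitely many jumps, assuming only two moments of the prior and allowing a coefficient computed online.
They replace the jumps by ramps, apply \cite{bm} to the ramped iteration, and control the effect of the replacement by counting the entries that cross a jump.
Two other lines of work allow discontinuities.
Tensor programs \cite{yang19,yang20} do so under stronger conditions on the signal, as discussed in \cite[Remark~1]{rta}, while Liu, Adhikari and Pandit \cite{lap} treat a different algorithm, vector AMP, with a kernel estimate of the correction.

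Our starting point is instead Bolthausen's conditioning technique \cite{bolt}, in the form that exposes the matrix along one orthonormal direction at a time.
This form appears in Lu's Householder Dice \cite{lu}, and has been applied to AMP by Li and Wei \cite{lw22,lw24}, by \c{C}akmak, Lu and Opper \cite{clo}, and by Reeves \cite{reeves}.
The closest result is \cite[Thm.~1]{lw24}, which writes the iterates as combinations of independent Gaussian vectors plus remainders, and leaves the remainders to be bounded separately.

The theorem proved here is thus that of \cite{rta}, and the decomposition is a variant of known ones.
This article contributes the following two arguments:
\begin{itemize}
\item We show by compactness that the remainders vanish (Step~2 of Section~\ref{sec:proof}). The argument requires no modulus of continuity, so that a denoiser with jumps costs no more than a Lipschitz one, and no earlier SE theorem is invoked.
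\item We compare AMP with its ramped version by expressing both runs in the same coordinates (Step~3). Their distance then satisfies an identity, and tends to zero by dominated convergence.
\end{itemize}

\emph{Notation:} We keep the symbols of \cite{rta}.
Functions of a scalar are applied to vectors entry by entry, $\av{\bu}$ is the mean of the entries of $\bu$, and $\norm{\cdot}$ is the Euclidean norm of a vector or the Frobenius norm of a matrix.
We write $\bu\simeq\bv$ if $\norm{\bu-\bv}=o(\sqrt K)$.
The function $\eta'_{\rm ae}$ is the derivative of $\eta$, extended by zero to the points where there is none, and $\varphi$ is the standard normal density.
The variables $x\sim p$, $\zt\sim\mathcal N(0,1)$ and $\bxi\sim\mathcal N(\bzero,\bI_m)$ are independent, and serve only to describe limits.

\section{AMP and State Evolution}\label{sec:model}
Let $\by=\bH\bx+\bz$, where $\bH\in\R^{N\times K}$, $\bx\in\R^K$ and $\bz\in\R^N$ are independent and have independent and identically distributed (i.i.d.) entries with laws $\mathcal N(0,1/N)$, $p$ and $\mathcal N(0,\sigma_z^2)$, respectively.
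Here $\sigma_z>0$ and $E_d\triangleq\E[x^2]<\infty$.
Limits are taken as $K\to\infty$ with $\alpha\triangleq K/N$ and the number of iterations $T$ fixed.
Almost sure (a.s.) statements refer to a probability space on which $\bx$, $\bz$ and $\bG\triangleq\sqrt N\bH$ are initial blocks of infinite i.i.d.\ arrays.

From $\bx^0=\bzero$, $\br^0=\bzero$ and $b_0=0$, AMP with denoisers $\eta_t$ and Onsager coefficients $b_t$ generates
\begin{equation}\label{eq:amp}
\begin{aligned}
\br^t&=\by-\bH\bx^{t-1}+\alpha b_{t-1}\br^{t-1},\\
\bxb^t&=\bx^{t-1}+\bH\tr\br^t
\end{aligned}
\end{equation}
for $1\le t\le T+1$, with $\bx^t=\eta_t(\bxb^t)$ for $1\le t\le T$.
The empirical noise level is $\hat\sigma_t\triangleq\norm{\br^t}/\sqrt N$.
Its SE prediction $\sbar_t\ge\sigma_z$ is defined by $\sbar_1^2=\sigma_z^2+\alpha E_d$ and
\begin{equation}\label{eq:se}
\sbar_{t+1}^2=\sigma_z^2+\alpha\,\E\big[(x-\eta_t(x+\sbar_t\zt))^2\big],
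\end{equation}
and $\mu_t$ stands for the law of $(x,x+\sbar_t\zt)$.

For matrices $\bM$ with a growing number of rows and a fixed number of columns, we write $\bM\Rightarrow\bom$ if the empirical distribution of the rows tends to the law of the random vector $\bom$ in Wasserstein-2 distance.
This is equivalent to weak convergence together with convergence of the second moment \cite[Thm.~7.12]{villani}.
We use two textbook properties.
\begin{itemize}
\item[(W1)] The convergence is preserved by a fixed linear map of the rows, and is unaffected by a perturbation of $\bM$ of norm $o(\sqrt K)$. Both facts are immediate from the definition of the distance by couplings.
\item[(W2)] If $\bM\Rightarrow\bom$, and $\psi$ is Borel, bounded in modulus by $C(1+\norm{\cdot}^2)$ and a.s.\ continuous at $\bom$, then the average of $\psi$ over the rows tends to $\E[\psi(\bom)]$. This is the continuous mapping theorem combined with uniform integrability \cite[Thms.~2.7, 3.5, 3.6]{bill}.
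\end{itemize}

\section{The Onsager Coefficient}\label{sec:coef}
Call $\eta:\R\to\R$ \emph{piecewise regular} if it is continuously differentiable, with bounded derivative, outside a finite set of break points $\beta_j$.
Such a function grows at most linearly and has finite jumps $\Delta_j\triangleq\eta(\beta_j^+)-\eta(\beta_j^-)$, which may be zero.
For $\sigma>0$, put
\[
\bar b(\sigma)\triangleq\frac{\E[\zt\,\eta(x+\sigma\zt)]}{\sigma},\qquad
f_\sigma(u)\triangleq\frac1\sigma\,\E\Big[\varphi\Big(\frac{u-x}{\sigma}\Big)\Big].
\]
Thus $f_\sigma$ is the density of $x+\sigma\zt$, and $f_\sigma(u)$ is continuous in $\sigma$ by dominated convergence.
The next lemma records Gaussian regression and Stein's formula with jumps \cite[Lemma~4]{tib}.

\begin{lemma}\label{lem:stein}
If $\eta$ is piecewise regular and $\bd\in\R^m$ has norm $\sigma>0$, then
\begin{gather}
\E\big[\bxi\,\eta(x+\bxi\tr\bd)\big]=\bar b(\sigma)\,\bd,\label{eq:regress}\\
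\bar b(\sigma)=\E\big[\eta'_{\rm ae}(x+\sigma\zt)\big]+\textstyle\sum_j\Delta_jf_\sigma(\beta_j).\label{eq:stein}
\end{gather}
\end{lemma}
\begin{proof}
The component of $\bxi$ orthogonal to $\bd$ is centered and independent of $(x,\bxi\tr\bd)$, and $\bxi\tr\bd/\sigma$ is standard normal. This gives \eqref{eq:regress}.
Off the break points, $\eta$ is a Lipschitz function plus the steps $\Delta_j\mathbf 1\{\cdot>\beta_j\}$.
Now \eqref{eq:stein} holds for the Lipschitz part by integration by parts, and for each step because $\int_\gamma^\infty u\varphi(u)\,du=\varphi(\gamma)$.
\end{proof}

\begin{definition}[Coefficients of \cite{rta}]
For a piecewise regular $\eta_t$ with break points $\beta_{t,j}$ and jumps $\Delta_{t,j}$, the \emph{distributional} coefficient $\bar b_t$ is $\bar b(\sbar_t)$ with $\eta=\eta_t$, and the \emph{SE-corrected} coefficient is
\begin{equation}\label{eq:bhat}
\hat b_t\triangleq\av{\eta'_{t,{\rm ae}}(\bxb^t)}+\textstyle\sum_j\Delta_{t,j}f_{\hat\sigma_t}(\beta_{t,j}),
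\end{equation}
the sum being omitted if $\hat\sigma_t=0$.
The first term of \eqref{eq:bhat} alone is the \emph{standard} coefficient.
\end{definition}

\section{State Evolution for Discontinuous Denoisers}\label{sec:theorem}
\begin{assumption}\label{ass}
Each $\eta_t$, $t\le T$, is piecewise regular, with set of break points $\cJ_t$.
The number $g>0$ is any lower bound on the distances between distinct points of the same $\cJ_t$.
\end{assumption}

This is implied by \cite[Assumption~1]{rta}, whose conditions that $E_d>0$ and that $\eta_t(\beta_{t,j})$ lie between the one-sided limits will not be needed.
For $\epsilon\in\cE\triangleq\{1/n:n\in\mathbb N,\ n>2/g\}$, the \emph{ramp} $\eta_{t,\epsilon}$ is obtained from $\eta_t$ by linear interpolation across each of the disjoint intervals $[\beta-\epsilon,\beta+\epsilon]$, $\beta\in\cJ_t$.
The \emph{ramped run}, whose iterates carry the subscript $\epsilon$, is \eqref{eq:amp} with the same $(\bH,\bx,\bz)$, the denoisers $\eta_{t,\epsilon}$ and their standard coefficients.

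\begin{theorem}[{\cite[Thm.~1]{rta}}]\label{thm:se}
Under Assumption~\ref{ass}, let AMP use either (a) $b_t=\bar b_t$ or (b) $b_t=\hat b_t$.
The following statements hold on a single event of probability one.

(i) $b_t\to\bar b_t$ for $t\le T$, and $\hat\sigma_t\to\sbar_t$ for $t\le T+1$.

(ii) For every $t\le T+1$ and every Borel $\psi:\R^2\to\R$ that grows at most quadratically and is continuous $\mu_t$-almost everywhere,
\begin{equation}\label{eq:limit}
\frac1K\sum_{k=1}^K\psi(x_k,\bar x^t_k)\to\E\big[\psi(x,x+\sbar_t\zt)\big].
\end{equation}

(iii) As $\epsilon\to0$ in $\cE$,
\begin{equation}\label{eq:close}
\limsup_{K\to\infty}\max_{1\le t\le T+1}\bigg[\frac{\norm{\bxb^t-\bxb^t_\epsilon}}{\sqrt K}+\frac{\norm{\br^t-\br^t_\epsilon}}{\sqrt N}\bigg]\to0.
\end{equation}
\end{theorem}

Part (ii) includes all pseudo-Lipschitz functions of order two, as well as the squared error and the symbol-error indicator used in \cite[Cor.~1]{rta}.

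\begin{remark}[Relation to earlier proofs]
The proof in \cite{rta} rests on the SE theorem of \cite{bm} and on the limit of the spectral norm of $\bH$ \cite{geman}.
To these it adds the convergence of the SE parameters of the ramps, a bound on the mass near the jumps, a crossing inequality, and a H\"older-type error recursion.
None of these is used below.
Nor do we repeat the proof of \cite{bm}, which tracks the joint law of all iterates and must keep their Gram matrices invertible.
Our induction carries just the two limits in \eqref{eq:hyp}, and inverts no matrix.
In return, it gives no finite-size bounds, unlike \cite{lw24} for sparse and robust regression, or \cite{reeves} for Lipschitz maps with a nonsingular SE covariance.
\end{remark}

\begin{remark}[Scope]
In case (a), the proof of (i) and (ii) never differentiates $\eta_t$.
It applies unchanged to every Borel denoiser of linear growth that is continuous Lebesgue-almost everywhere.
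On the other hand, it relies on $\bH$ being Gaussian, as the theorem assumes, whereas the method of \cite{rta} also carries over to other ensembles with bounded spectral norm for which Lipschitz SE is available.
\end{remark}

\section{Proof of Theorem~\ref{thm:se}}\label{sec:proof}
AMP accesses $\bH$ through a fixed number of matrix--vector products, and on these $\bH$ agrees with a matrix of bounded rank.
The next lemma, a version of the constructions in \cite{lu,lw24,reeves}, describes that matrix.
It makes no reference to denoisers, and is the only probabilistic part of the proof.

\begin{lemma}[Low-rank substitute]\label{lem:low}
Fix $m$, and consider a list $\bq^1,\br^1,\dots,\bq^m,\br^m$ with $\bq^s\in\R^K$ and $\br^s\in\R^N$.
Suppose that each vector is a Borel function of $(\bx,\bz)$ and of the products $\bH\bq^s$, $\bH\tr\br^s$ with the vectors preceding it.
Then, for $K,N\ge m$, there are random $\bA,\bU\in\R^{N\times m}$ and $\bW,\bV\in\R^{K\times m}$, with $\bU\tr\bU=\bV\tr\bV=\bI_m$, such that:

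(i) every $\bq^s$ lies in the range of $\bV$, every $\br^s$ lies in the range of $\bU$, and all $2m$ products are unchanged if $\bH$ is replaced by $(\bA\bV\tr+\bU\bW\tr)/\sqrt N$;

(ii) a.s., $[\bx,\bW]\Rightarrow(x,\bxi)$ and $[\bz,\bA]\Rightarrow(\sigma_z\zt,\bxi)$.
\end{lemma}
\begin{proof}
Start with the orthogonal projectors $\bP=\bI_N$ and $\bQ=\bI_K$, and go through the list.
At $\bq^s$, let $\bv_s$ be the unit vector along $\bQ\bq^s$, or along the first non-zero column of $\bQ$ if $\bQ\bq^s=\bzero$.
Set $\ba_s=\bP\bG\bv_s$ and $\bQ'=\bQ-\bv_s\bv_s\tr$, so that $\bQ'\bq^s=\bzero$ and
\begin{equation}\label{eq:peel}
\bP\bG\bQ=\ba_s\bv_s\tr+\bP\bG\bQ',
\end{equation}
and replace $\bQ$ by $\bQ'$.
At $\br^s$, act symmetrically: obtain $\bu_s$ from $\bP\br^s$, set $\bw_s=\bQ\bG\tr\bu_s$, and replace $\bP$ by $\bP-\bu_s\bu_s\tr$.
With these vectors as columns, we end with
\[
\bG=\bA\bV\tr+\bU\bW\tr+\bP\bG\bQ,
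\]
where $\bQ=\bI_K-\bV\bV\tr$ annihilates every $\bq^s$ and $\bP=\bI_N-\bU\bU\tr$ annihilates every $\br^s$. This proves (i).

At any stage, let the \emph{past} consist of $(\bx,\bz)$ and the columns built so far.
It determines $\bP$, $\bQ$ and $\bG-\bP\bG\bQ$, hence the products so far, hence the next unit vector.
Given the past, $\bP\bG\bQ$ has the law of $\bP\tilde\bG\bQ$, where $\tilde\bG$ is an independent copy of $\bG$.
Indeed, this is true at the start.
If it is true before \eqref{eq:peel}, then $\ba_s=(\bP\bG\bQ)\bv_s$ and $\bP\bG\bQ'=(\bP\bG\bQ)\bQ'$ are conditionally jointly Gaussian, and independent because $\bQ'\bv_s=\bzero$, so it remains true once $\ba_s$ is revealed.
The step at $\br^s$ is symmetric.
In particular, given the past, $\ba_s\sim\mathcal N(\bzero,\bP)$ and $\bw_s\sim\mathcal N(\bzero,\bQ)$.

Add $(\bI_K-\bQ)\mathbf n_s$ to $\bw_s$, with the current $\bQ$ and a fresh standard Gaussian vector $\mathbf n_s$.
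The sum is $\mathcal N(\bzero,\bI_K)$ given the past and $\mathbf n_1,\dots,\mathbf n_{s-1}$.
For the resulting matrix $\tilde\bW$, the rows of $[\bx,\tilde\bW]$ are therefore i.i.d.\ copies of $(x,\bxi)$ for each $K$.
Hoeffding's inequality and the Borel--Cantelli lemma, applied to their empirical distribution function at rational points, give a.s.\ weak convergence.
The second moments converge a.s.\ too, by the strong law for $\bx$, and by chi-square tail bounds and Borel--Cantelli for $\tilde\bW$.
The same tail bounds give $\norm{\tilde\bW-\bW}=o(\sqrt K)$ a.s., since each added vector has a chi-square squared norm with at most $m$ degrees of freedom.
By (W1), $[\bx,\bW]\Rightarrow(x,\bxi)$ a.s., and $[\bz,\bA]$ is treated in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:se}]\mbox{}

\emph{Step 1 (Coordinates):}
With $\bq^t\triangleq\bx-\bx^{t-1}$, the iteration reads $\br^t=\bz+\bH\bq^t+\alpha b_{t-1}\br^{t-1}$ and $\bxb^t=\bx-\bq^t+\bH\tr\br^t$.
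For $\epsilon\in\cE$, apply Lemma~\ref{lem:low} with $m=2(T+1)$ to $\bq^1,\br^1,\dots,\bq^{T+1},\br^{T+1}$, followed by the corresponding vectors of the ramped run, which matter only in Step~3.
Since $\cE$ is countable, Lemma~\ref{lem:low}(ii) holds a.s.\ for all $\epsilon$ at once.
Fix such a realization, so that the rest of the proof is deterministic, and fix $\epsilon$.

Let $\bc^t\triangleq\bV\tr\bq^t/\sqrt N$ and $\bd^t\triangleq\bU\tr\br^t/\sqrt N$.
These vectors of $\R^m$ satisfy $\bq^t=\sqrt N\bV\bc^t$ and $\br^t=\sqrt N\bU\bd^t$, so that $\norm{\bc^t}^2=\alpha\norm{\bq^t}^2/K$ and $\norm{\bd^t}=\hat\sigma_t$.
Substituting for $\bH$ gives the exact identities
\begin{align}
\br^t&=\bz+\bA\bc^t+\alpha\sqrt N\,\bU\big[\tfrac1K\bW\tr\bq^t+b_{t-1}\bd^{t-1}\big],\label{eq:r}\\
\bxb^t&=\bx+\bW\bd^t+\sqrt N\,\bV\big[\tfrac1N\bA\tr\br^t-\bc^t\big].\label{eq:x}
\end{align}
Moreover, by Lemma~\ref{lem:low}(ii) and (W2),
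\begin{equation}\label{eq:gram}
\begin{aligned}
\tfrac1N[\bz,\bA]\tr[\bz,\bA]&\to\operatorname{diag}(\sigma_z^2,\bI_m),\\
\tfrac1K[\bx,\bW]\tr[\bx,\bW]&\to\operatorname{diag}(E_d,\bI_m).
\end{aligned}
\end{equation}

\emph{Step 2 (Both brackets vanish):}
We prove by induction on $t\le T+1$ that
\begin{equation}\label{eq:hyp}
\sigma_z^2+\norm{\bc^t}^2\to\sbar_t^2,\qquad\tfrac1K\bW\tr\bq^t+b_{t-1}\bd^{t-1}\to\bzero,
\end{equation}
obtaining (i) and (ii) along the way.
For $t=1$, this follows from \eqref{eq:gram}, as $\bq^1=\bx$ and $b_0=0$.

Assume \eqref{eq:hyp} at $t$.
Then $\bc^t$ is bounded, and \eqref{eq:r} gives $\br^t\simeq\bz+\bA\bc^t$.
By \eqref{eq:gram}, it follows that $\hat\sigma_t^2\to\sbar_t^2$ and $\frac1N\bA\tr\br^t-\bc^t\to\bzero$.
The latter is the bracket in \eqref{eq:x}, whence
\begin{equation}\label{eq:rep}
\br^t\simeq\bz+\bA\bc^t,\quad\ \bxb^t\simeq\bx+\bW\bd^t,\quad\ \norm{\bd^t}\to\sbar_t.
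\end{equation}

It remains to establish \eqref{eq:limit} and, if $t\le T$, both $b_t\to\bar b_t$ and \eqref{eq:hyp} at $t+1$.
Every subsequence of sizes $K$ has a further subsequence along which $\bd^t$ converges, so it suffices to prove these limits when $\bd^t\to\bd$ for some $\bd$ of norm $\sbar_t$.
In that case $\bxb^t\simeq\bx+\bW\bd$, and (W1) yields
\begin{equation}\label{eq:joint}
[\bx,\bW,\bxb^t]\Rightarrow(x,\bxi,\bar x),\qquad\bar x\triangleq x+\bxi\tr\bd.
\end{equation}
Whatever the direction of $\bd$, the pair $(x,\bar x)$ has law $\mu_t$, so (W2) gives \eqref{eq:limit}.

Now let $t\le T$.
Since $\bar x$ has a density, $\eta_t$ and $\eta'_{t,{\rm ae}}$ are a.s.\ continuous at $\bar x$.
In case (b), \eqref{eq:limit} and $\hat\sigma_t\to\sbar_t$ thus show that \eqref{eq:bhat} tends term by term to \eqref{eq:stein} with $\sigma=\sbar_t$.
Hence $b_t\to\bar b_t$ in both cases.
Finally, as $\bq^{t+1}=\bx-\eta_t(\bxb^t)$ and $\eta_t$ grows at most linearly, \eqref{eq:joint} and (W2) give
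\begin{align*}
\norm{\bc^{t+1}}^2&\to\alpha\,\E\big[(x-\eta_t(\bar x))^2\big]=\sbar_{t+1}^2-\sigma_z^2,\\
\tfrac1K\bW\tr\bq^{t+1}&\to\E\big[\bxi\,(x-\eta_t(\bar x))\big]=-\bar b_t\bd,
\end{align*}
by \eqref{eq:se} and \eqref{eq:regress}.
Since $b_t\bd^t\to\bar b_t\bd$, this is \eqref{eq:hyp} at $t+1$.
Parts (i) and (ii) are proved.

\emph{Step 3 (Distance to the ramped run):}
A ramp is piecewise regular with all jumps zero, so its standard coefficient equals \eqref{eq:bhat}.
Step~2 therefore applies to the ramped run as well, with its own SE levels and the same $\bA,\bU,\bW,\bV$.
Subtracting the two instances of \eqref{eq:rep}, and using \eqref{eq:gram} and $\norm{\bc^t-\bc^t_\epsilon}=\norm{\bx^{t-1}-\bx^{t-1}_\epsilon}/\sqrt N$, we find
\begin{align}
\norm{\bxb^t-\bxb^t_\epsilon}/\sqrt K&=\norm{\bd^t-\bd^t_\epsilon}+o(1),\nonumber\\
\norm{\br^t-\br^t_\epsilon}/\sqrt N&=\norm{\bd^t-\bd^t_\epsilon}\nonumber\\
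&=\norm{\bx^{t-1}-\bx^{t-1}_\epsilon}/\sqrt N+o(1).\label{eq:iso}
\end{align}

Choose a subsequence that attains the limit superior in \eqref{eq:close} and along which all $\bd^t$ and $\bd^t_\epsilon$ converge, and put $\delta_t(\epsilon)\triangleq\lim\norm{\bd^t-\bd^t_\epsilon}$.
The left side of \eqref{eq:close} equals $2\max_t\delta_t(\epsilon)$, and $\delta_1(\epsilon)=0$.
By \eqref{eq:rep}, (W1) and the rotation invariance of $\bxi$, along this subsequence
\[
[\bxb^t,\bxb^t_\epsilon]\Rightarrow(\bar x,\ \bar x+\bxi\tr\be),\qquad\bar x=x+\sbar_t\xi_1,
\]
for some $\be\in\R^m$ of norm $\delta_t(\epsilon)$.
For $t\le T$, (W2) and \eqref{eq:iso} at $t+1$ then yield the identity
\begin{equation}\label{eq:delta}
\delta_{t+1}(\epsilon)^2=\alpha\,\E\big[\big(\eta_t(\bar x)-\eta_{t,\epsilon}(\bar x+\bxi\tr\be)\big)^2\big].
\end{equation}

Let $\epsilon\to0$, and suppose that $\delta_t(\epsilon)\to0$.
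With probability one $\bar x\notin\cJ_t$, and then $\eta_{t,\epsilon}$ coincides with $\eta_t$, which is continuous there, on a fixed neighbourhood of $\bar x$ for all small $\epsilon$.
The integrand in \eqref{eq:delta} thus tends to zero a.s.
Once $\delta_t(\epsilon)\le1$, it is at most $C(1+x^2+\norm{\bxi}^2)$ with $C$ independent of $\epsilon$, because $|\eta_{t,\epsilon}(u)|\le\sup_{|v-u|\le g}|\eta_t(v)|$.
Dominated convergence gives $\delta_{t+1}(\epsilon)\to0$, and (iii) follows by induction.
\end{proof}

\section{Conclusion}
We proved the SE theorem of \cite{rta} in full, from Gaussian conditioning and textbook limit theorems.
The denoiser enters the induction only through empirical averages, whose limits are insensitive to discontinuities on a null set.
The Onsager coefficient has the single task of cancelling the correlation \eqref{eq:regress} in the bracket of \eqref{eq:r}, and the jumps become visible only when that correlation is rewritten in terms of derivatives in \eqref{eq:stein}.
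Because it passes to subsequences, the argument gives no rate of convergence and does not let $T$ grow with $K$.

\end{document}
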